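# The Complexity of Randomized Trajectory Following Dynamic Programming by Counting Large Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Forcier and Leclère's bound on the expected number of iterations that a Trajectory Following Dynamic Programming algorithm with random node selection needs to find a nearly optimal first-stage decision. The setting is theirs: stagewise independent noises with arbitrary supports, bounded state sets, and Lipschitz lower and upper approximations updated up to fixed errors. At each stage we count the iterations in which the gap between the approximations exceeds a threshold. The bound follows from two inequalities between these counts, one obtained by packing and the other by Markov's inequality. Under the same assumptions, integrating over the threshold gives a bound of order $T(T/\theta)^n$, where $T$ is the horizon, $n\ge2$ the state dimension and $\theta$ the accuracy net of the errors.

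*Keywords:* Multistage stochastic programming, SDDP, iteration complexity.

*2020 Mathematics Subject Classification:* 90C15, 90C39, 90C60.

## 1. Introduction

In a multistage stochastic program, decisions alternate with observations of a random process. When the observations are independent, the problem reduces to computing one cost-to-go function per stage. Stochastic Dual Dynamic Programming (SDDP) [11] approximates these functions by repeatedly simulating a trajectory and improving the approximations along it. Forcier and Leclère [5] gathered SDDP and many of its variants under the name Trajectory Following Dynamic Programming (TFDP). Their main theorem [5, Theorem 4.11] bounds the expected number of iterations when trajectories are sampled at random, whatever the supports of the noises. This paper gives a simpler proof of that theorem.

### 1.1. Problem setting

Fix a horizon $T\ge2$ and write $[T]=\{1,\dots,T\}$. At stage $t\in[T]$, the decision maker is in state $x_{t-1}$ and observes a noise $\boldsymbol\xi_t$. She then moves to a state $x_t\in\mathcal X_t(x_{t-1},\boldsymbol\xi_t)\subset\mathbb R^{n_t}$ and pays $\ell_t(x_t,\boldsymbol\xi_t)$. The initial state $x_0$ and the first noise $\xi_1$ are deterministic. We denote by $X_t$ the set of states reachable at stage $t$.

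**Assumption 1.** (Independent noises) *The noises are independent, and their laws do not depend on the decisions.*

**Assumption 2.** (Bounded states) *There are $n\ge1$ and $D>0$ such that, for all $t\in[T-1]$, $n_t\le n$ and $X_t$ has diameter at most $D$.*

The Bellman operators and the expected cost-to-go functions are given by

$$
\mathcal B_t(W)(x)=\mathbb E\Big[\min_{y\in\mathcal X_{t+1}(x,\boldsymbol\xi_{t+1})}\ell_{t+1}(y,\boldsymbol\xi_{t+1})+W(y)\Big],\qquad V_T=0,\qquad V_t=\mathcal B_t(V_{t+1}).
$$

Each $\mathcal B_t$ is monotone and commutes with the addition of constants. A point $x\in\mathcal X_1(x_0,\xi_1)$ is an *$\varepsilon$-solution* if

$$
\ell_1(x,\xi_1)+V_1(x)\le V_0(x_0)+\varepsilon .
$$

As in [5], the problem and the algorithm are taken to be well defined: the minima are attained, the expectations are finite on reachable states, and the iterates exist and are measurable.

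### 1.2. Review of known convergence results

Almost sure convergence of SDDP with finitely supported noises was proved in [12] for linear problems and in [6] for convex ones. Lan [9] and Zhang and Sun [13] obtained the first iteration bounds. They call a trial point saturated when the error there is small, and observe that a bounded set contains only a limited number of well-separated saturated points. Our Lemma 3.2 is this packing argument.

Forcier and Leclère [5] removed the finite support assumption. They define effective iterations and give a sufficient condition for an iteration to be effective, involving the whole trajectory. A nested Hoeffding lemma bounds the probability of this condition from below. A comparison with a negative binomial variable then bounds the waiting time. The result is exponential in $T$.

Leclère [10] recently proved a bound polynomial in $T$ by adapting the analysis of real-time dynamic programming in [4]. He writes the optimality gap of the policy as an expected sum of Bellman residuals, converts the residuals into increases of a potential through a volume or covering estimate, and bounds the potential using the error of the initial approximations. For fixed constants and exact computations, the expected number of iterations whose policy is not $\varepsilon$-optimal is of order $T(T/\varepsilon)^{n+1}$. His result covers the whole policy and needs no upper approximations, whereas [5] and the present paper concern the first-stage decision.

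Like [10], we count all inaccurate iterations instead of studying the waiting time for an accurate one. Summing over iterations first, and recursing over stages afterwards, is a familiar device in reinforcement learning; see for example [7].

### 1.3. Contributions and structure of the paper

Under Assumptions 1 and 2, and for approximations satisfying Assumption 3 below:

- we prove [5, Theorem 4.11], with its stated constants and range of accuracies, by chaining two inequalities between expected counts (Theorem 3.4);
- we integrate over the threshold to show that, for $n\ge2$, random sampling obeys the bound of the deterministic problem-child rule up to a factor depending only on $n$ (Theorem 4.1).

The proof of Theorem 3.4 looks at one transition at a time. It therefore needs none of the effective iterations, concentration inequalities or stochastic dominance of [5]. It also needs none of the residual identity, potential or lift estimate of [10]. The size of the initial error plays no role, except in a boundary case with $T\le3$ and coarse accuracy, where the first iterate is already an $\varepsilon$-solution.

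Section 2 describes the algorithm, and Section 3 proves the main theorem. Section 4, which is not needed for that proof, derives the polynomial bound. Appendix A deals with the first iteration.

### 1.4. Notation

We write $H=T-1$ and $a_+=\max(a,0)$. The index $t$ refers to stages, and $j,k$ to iterations. Each $\mathbb R^{n_t}$ carries a fixed norm, to which diameters and Lipschitz constants refer. Inequalities between functions of index $t$ are meant on $X_t$.

## 2. Trajectory Following Dynamic Programming framework

We recall the algorithm of [5] with random node selection. It maintains lower and upper approximations $\underline V_t^k$ and $\overline V_t^k$ of $V_t$, and tolerates errors $\gamma_t^F,\underline\gamma_t,\overline\gamma_t\ge0$. For a Lipschitz function $W$, a *forward operator* $\mathcal F_t(W)(x,\xi)$ measurably selects a point of $\mathcal X_t(x,\xi)$ that minimizes $\ell_t(\cdot,\xi)+W$ up to $\gamma_t^F$.

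> **Algorithm 1.** Set $\underline V_t^0=-\infty$ and $\overline V_t^0=+\infty$ for $t\in[H]$. For $k=1,2,\dots$, run two phases.
>
> *Forward phase.* Set $x_0^k=x_0$. For $t=1,\dots,H$, draw $\xi_t^k$ from the law of $\boldsymbol\xi_t$, independently of the past, and set $x_t^k=\mathcal F_t(\underline V_t^{k-1})(x_{t-1}^k,\xi_t^k)$.
>
> *Backward phase.* Set $\underline V_T^k=\overline V_T^k=0$. For $t=H,\dots,1$, compute a cut $f_t^k$, set $\underline V_t^k=\max(\underline V_t^{k-1},f_t^k)$, and define $\overline V_t^k$.

**Assumption 3.** (Admissible approximations) *There is $L>0$ such that, for all $t\in[H]$ and $k\ge1$:*

(i) *$f_t^k\le\mathcal B_t(\underline V_{t+1}^k)$ and $\mathcal B_t(\overline V_{t+1}^k)\le\overline V_t^k\le\overline V_t^{k-1}$;*

(ii) *$f_t^k(x_t^k)\ge\mathcal B_t(\underline V_{t+1}^k)(x_t^k)-\underline\gamma_t$ and $\overline V_t^k(x_t^k)\le\mathcal B_t(\overline V_{t+1}^k)(x_t^k)+\overline\gamma_t$;*

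(iii) *$\underline V_t^k$ and $\overline V_t^k$ are $L$-Lipschitz on $X_t$.*

The upper approximations need not be computed: if the functions $V_t$ are $L$-Lipschitz, one may take $\overline V_t^k=V_t$. By (i) and the monotonicity of $\mathcal B_t$, backward induction on $t$ gives

$$
\underline V_t^k\le V_t\le\overline V_t^k. \tag{1}
$$

**Remark 2.1.** (First forward phase) The forward operators are not defined at $\underline V_t^0=-\infty$. We read this function as a constant, so that $x_1^1$ minimizes $\ell_1(\cdot,\xi_1)$ up to $\gamma_1^F$. This convention is used only in Lemma A.2. Some convention is necessary, because for $T=2$ and the coarsest accuracy allowed, the bound of [5] equals $1$.

## 3. Complexity results

In this section, Assumptions 1–3 are in force. Subsection 3.1 collects the properties of the gap, Subsection 3.2 proves the two counting inequalities, and Subsection 3.3 chains them.

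Let $\gamma_\Sigma=\sum_{t=1}^H(\underline\gamma_t+\overline\gamma_t+\gamma_t^F)$ be the total error. For $\varepsilon>\gamma_\Sigma$, set

$$
\theta=\varepsilon-\gamma_\Sigma,\qquad \omega=2DL,\qquad \rho=\frac{4DL(T-1)}{\varepsilon-\gamma_\Sigma}=\frac{2H\omega}{\theta}.
$$

Let $K_\varepsilon$ be the first $k$ such that $x_1^k$ is an $\varepsilon$-solution. Let $J_\varepsilon$ be the number of $k\ge2$ such that $x_1^k$ is not one. Then $K_\varepsilon\le2+J_\varepsilon$.

### 3.1. The gap

For $k\ge1$ and $t\in[H]$, define the gap net of the errors still to come:

$$
g_t^k=\overline V_t^k-\underline V_t^k-\Gamma_t,\qquad \Gamma_t=\sum_{\tau=t}^H(\underline\gamma_\tau+\overline\gamma_\tau)+\sum_{\tau=t+1}^H\gamma_\tau^F .
$$

It is nonincreasing in $k$ and $2L$-Lipschitz. In particular, any two of its values on $X_t$ differ by at most $\omega$.

We write $\mathbb E_t^k$ and $\mathbb P_t^k$ for integration over $\xi_{t+1}^k$ with all earlier draws held fixed. By independence, this is conditioning on those draws. The following estimates are standard (compare [5, Lemma C.1]).

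**Lemma 3.1.** *We have $g_H^k(x_H^k)\le0$ for all $k\ge1$. Moreover, for $k\ge2$,*

$$
g_t^k(x_t^k)\le\mathbb E_t^k\big[g_{t+1}^{k-1}(x_{t+1}^k)\big]\qquad\text{for } t<H, \tag{2}
$$

*and $x_1^k$ is an $\varepsilon$-solution whenever $g_1^{k-1}(x_1^k)\le\theta$.*

**Proof.** By Assumption 3(ii), for all $k\ge1$,

$$
g_t^k(x_t^k)+\Gamma_t\le\mathcal B_t(\overline V_{t+1}^k)(x_t^k)-\mathcal B_t(\underline V_{t+1}^k)(x_t^k)+\underline\gamma_t+\overline\gamma_t. \tag{3}
$$

For $t=H$ the two Bellman terms cancel, which gives the first claim.

For $t<H$ and $k\ge2$, the difference of the Bellman terms can only grow when $\overline V_{t+1}^k,\underline V_{t+1}^k$ are replaced by $\overline V_{t+1}^{k-1},\underline V_{t+1}^{k-1}$. For each value of the noise, $x_{t+1}^k$ is then feasible in the first minimization and $\gamma_{t+1}^F$-optimal in the second. The difference is thus at most

$$
\mathbb E_t^k\big[(\overline V_{t+1}^{k-1}-\underline V_{t+1}^{k-1})(x_{t+1}^k)\big]+\gamma_{t+1}^F .
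$$

Since $\Gamma_t=\underline\gamma_t+\overline\gamma_t+\gamma_{t+1}^F+\Gamma_{t+1}$, this proves (2).

Finally, (1) and the choice of $x_1^k$ give

$$
\ell_1(x_1^k,\xi_1)+V_1(x_1^k)\le\ell_1(x_1^k,\xi_1)+\underline V_1^{k-1}(x_1^k)+\Gamma_1+g_1^{k-1}(x_1^k)\le V_0(x_0)+\gamma_\Sigma+g_1^{k-1}(x_1^k).\qquad\square
$$

### 3.2. Counting large gaps

For a threshold $s$, we count the trial points at which the gap exceeds $s$, before and after the update:

$$
N_t^-(s)=\sum_{k\ge2}\mathbb P\big[g_t^{k-1}(x_t^k)>s\big],\qquad N_t^+(s)=\sum_{k\ge2}\mathbb P\big[g_t^{k}(x_t^k)>s\big].
$$

These quantities lie in $[0,+\infty]$ and are nonincreasing in $s$. By Lemma 3.1,

$$
N_H^+(0)=0\qquad\text{and}\qquad\mathbb E[J_\varepsilon]\le N_1^-(\theta). \tag{4}
$$

The first inequality says that few updates can take the gap from above $s+u$ down to $s$. We use the classical *isodiametric inequality* [2, §11]: in a finite-dimensional normed space, a compact set has volume at most that of a ball of the same diameter.

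**Lemma 3.2.** (Packing) *For $t\in[H]$, $s\in\mathbb R$ and $u>0$,*

$$
N_t^-(s+u)\le N_t^+(s)+(1+\omega/u)^n .
$$

**Proof.** It suffices to show that, in every run, at most $(1+\omega/u)^n$ iterations $k\ge2$ satisfy both $g_t^{k-1}(x_t^k)>s+u$ and $g_t^k(x_t^k)\le s$. If $j<k$ are two such iterations, then

$$
s+u<g_t^{k-1}(x_t^k)\le g_t^j(x_t^k)\le s+2L\|x_t^k-x_t^j\| .
$$

Hence the closed balls of diameter $\delta=u/(2L)$ centered at these trial points are disjoint. Their union has diameter at most $D+\delta$. By the isodiametric inequality, there are at most $(1+D/\delta)^{n_t}\le(1+\omega/u)^n$ of them. $\square$

The second inequality says that a gap which survives the update is seen at the next stage with a definite probability. It is a form of the reverse Markov inequality.

**Lemma 3.3.** (Sampling) *For $t<H$, $s\in\mathbb R$ and $0<v\le\omega$,*

$$
N_t^+(s+v)\le\frac{\omega}{v}\,N_{t+1}^-(s).
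$$

**Proof.** Fix $k\ge2$ and let $p=\mathbb P_t^k\big[g_{t+1}^{k-1}(x_{t+1}^k)>s\big]$. If $p<1$, then $g_{t+1}^{k-1}$ is at most $s$ somewhere on $X_{t+1}$, and hence at most $s+\omega$ everywhere. In that case (2) gives $g_t^k(x_t^k)\le s+\omega p$.

Thus $g_t^k(x_t^k)>s+v$ implies $p\ge v/\omega$, whether $p<1$ or $p=1$. By Markov's inequality,

$$
\mathbb P\big[g_t^k(x_t^k)>s+v\big]\le\frac\omega v\,\mathbb E[p]=\frac\omega v\,\mathbb P\big[g_{t+1}^{k-1}(x_{t+1}^k)>s\big].
$$

Summing over $k$ ends the proof. $\square$

### 3.3. Expected number of iterations

We can now prove [5, Theorem 4.11].

**Theorem 3.4.** *Let Assumptions 1–3 hold, and let $\gamma_\Sigma<\varepsilon\le\gamma_\Sigma+4DL$. Then Algorithm 1, started as in Remark 2.1, satisfies*

$$
\mathbb E[K_\varepsilon]\le(T-1)\left(\frac{4DL(T-1)}{\varepsilon-\gamma_\Sigma}\right)^{n+2(T-1)} .
$$

**Proof.** The condition on $\varepsilon$ means that $\rho\ge H$. Assume first that $\rho\ge8/3$, which is automatic when $T\ge4$. Choose

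$$
u=\frac{\omega}{\rho-1},\qquad v=\frac{\omega}{\rho^2}.
$$

Then $u+v\le2\omega/\rho=\theta/H$, since this inequality is equivalent to $\rho^2-3\rho+1\ge0$.

Lemma 3.2 and (4) give $N_H^-(u)\le\rho^n$. For $t<H$ and any $s$, Lemmas 3.2 and 3.3 give

$$
N_t^-(s+v+u)\le\rho^n+\rho^2N_{t+1}^-(s).
$$

Going from $t=H$ down to $t=1$, the threshold reaches $Hu+(H-1)v\le\theta$. Therefore

$$
\mathbb E[J_\varepsilon]\le N_1^-(\theta)\le\rho^n\big(1+\rho^2+\dots+\rho^{2(H-1)}\big)\le H\rho^{n+2H-2}.
$$

As $\rho^2\ge3$, we conclude that $\mathbb E[K_\varepsilon]\le2+H\rho^{n+2H-2}\le H\rho^{n+2H}$.

If $\rho<8/3$, then $H\le2$ and $\theta>\frac32HDL\ge(2H-1)DL$. Lemma A.2 shows that $K_\varepsilon=1$, and the bound holds because $\rho\ge1$. $\square$

**Remark 3.5.** (Deterministic node selection) The problem-child rule [1] chooses $\xi_{t+1}^k$ so as to maximize $g_{t+1}^{k-1}(x_{t+1}^k)$. Inequality (2) remains valid as an integral against the law of $\boldsymbol\xi_{t+1}$, and a maximum is at least a mean. Lemma 3.3 can thus be replaced by $N_t^+(s)\le N_{t+1}^-(s)$. Taking $u=\theta/H$ gives

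$$
J_\varepsilon\le(T-1)(1+\rho/2)^n,
$$

a bound of the type found in [5, 13].

## 4. Extension to a polynomial bound

The exponential dependence on $T$ in Theorem 3.4 comes from the factor $\omega/v$ in Lemma 3.3. This factor disappears when the counts are integrated over the threshold. We also let the step $u$ be the fraction $1/H$ of the threshold, so that large gaps are counted with a coarse packing. Matching the resolution to the gap is the idea of zooming methods [3, 8], and accepting a factor $1+1/H$ per stage is borrowed from [7].

**Theorem 4.1.** *Let Assumptions 1–3 hold, and let $\varepsilon>\gamma_\Sigma$ be such that $\rho\ge1$. Set $c=1/(n-1)$ if $n\ge2$, and $c=\ln(3\rho/2)$ if $n=1$. Then Algorithm 1 satisfies*

$$
\mathbb E[J_\varepsilon]\le10\,c\,(T-1)\left(\frac{12DL(T-1)}{\varepsilon-\gamma_\Sigma}\right)^{n}.
$$

**Proof.** Let $G=H\omega$ and $q=1+1/H$. For $s>0$, define $\varphi_{H+1}(s)=0$ and, for $t\in[H]$,

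$$
\varphi_t(s)=\frac1s\int_s^\infty N_t^-(\sigma)\,d\sigma=\frac1s\sum_{k\ge2}\mathbb E\big[(g_t^{k-1}(x_t^k)-s)_+\big].
$$

Lemma 3.1 and Jensen's inequality give

$$
\frac1s\int_s^\infty N_t^+(\sigma)\,d\sigma=\frac1s\sum_{k\ge2}\mathbb E\big[(g_t^{k}(x_t^k)-s)_+\big]\le\varphi_{t+1}(s). \tag{5}
$$

By Lemma A.1, $g_t^{k-1}\le g_t^1\le G$ for $k\ge2$, so $N_t^-$ vanishes on $[G,\infty)$. For $0<\sigma\le G$, Lemma 3.2 with $u=\sigma/H$ gives

$$
N_t^-(q\sigma)\le N_t^+(\sigma)+(2G/\sigma)^n .
$$

Let $\theta/3\le s<G$, so that $G/s\le3\rho/2$. Integrating the last inequality over $[s,G]$ and using (5), we get

$$
\varphi_t(qs)=\frac1s\int_s^GN_t^-(q\sigma)\,d\sigma\le\varphi_{t+1}(s)+\Big(\frac{2G}s\Big)^n\int_1^{G/s}\frac{dz}{z^n}\le\varphi_{t+1}(s)+c\,(3\rho)^n .
$$

The inequality between the two outer terms also holds for $s\ge G$, where $\varphi_t(qs)=0$.

Apply it for $t=H,\dots,1$, starting from $s=\theta/3$. With $s^\star=q^H\theta/3\le e\theta/3$, this yields $\varphi_1(s^\star)\le cH(3\rho)^n$. Since $N_1^-$ is nonincreasing,

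$$
N_1^-(\theta)\le\frac{s^\star}{\theta-s^\star}\,\varphi_1(s^\star)\le\frac{e}{3-e}\,cH(3\rho)^n .
$$

We conclude by (4), as $e/(3-e)<10$. $\square$

**Remark 4.2.** For $n\ge2$, this bound is at most $10\cdot6^n/(n-1)$ times the deterministic bound of Remark 3.5. Its exponent in $T/\theta$ is $n$, against $n+1$ in [10]. It does not supersede the results of [10], which use a stronger notion of accuracy and weaker assumptions on the approximations.

## A. The first iteration

This appendix contains the two estimates on the first iteration used above. Assumptions 1–3 are in force.

**Lemma A.1.** *For $t\in[H]$, we have $g_t^1(x_t^1)\le(H-t)\omega$. Consequently $g_t^1\le H\omega$ on $X_t$.*

**Proof.** The case $t=H$ is in Lemma 3.1. For $t<H$, we have on $X_{t+1}$

$$
\overline V_{t+1}^1\le\underline V_{t+1}^1+\Gamma_{t+1}+g_{t+1}^1(x_{t+1}^1)+\omega .
$$

Since $\mathcal B_t$ is monotone and commutes with constants, (3) gives $g_t^1(x_t^1)\le g_{t+1}^1(x_{t+1}^1)+\omega$. The first claim follows by induction. The second follows because values of $g_t^1$ differ by at most $\omega$. $\square$

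**Lemma A.2.** *With the convention of Remark 2.1, $x_1^1$ is an $\varepsilon$-solution whenever $\varepsilon\ge\gamma_\Sigma+(2H-1)DL$.*

**Proof.** Let $x^\star$ be an optimal first-stage decision. By Remark 2.1, $\ell_1(x_1^1,\xi_1)\le\ell_1(x^\star,\xi_1)+\gamma_1^F$. By (1), Lemma A.1 and the Lipschitz property of $\underline V_1^1$,

$$
V_1(x_1^1)\le\underline V_1^1(x_1^1)+\Gamma_1+(H-1)\omega\le V_1(x^\star)+DL+\Gamma_1+(H-1)\omega .
$$

Adding the two inequalities gives the claim. $\square$
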